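# QR Precoding with Channel-Independent Scaling under Per-Antenna Power Constraints: The Optimal Worst-Case Loss at High SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lan and Yu adapted QR precoding to per-antenna power constraints by factoring the channel after a diagonal scaling that does not depend on the channel. This paper determines how well such a scaling can perform. The setting is a broadcast channel of rank K with n antennas and K single-antenna users, at high SNR. The streams have equal power, and the antenna gains may be readjusted after the factorization. With the best deterministic scaling, the worst-case power loss relative to sum capacity is (n/K)^{1/2+o(1)} as K and n/K grow. In contrast, the random scaling that corresponds to independent chi-square noise variances in the dual uplink loses at most 4.34 dB, a factor e, on average over the scaling and for every such channel. The main result is that this constant is optimal: for large K and n at least of order K³, every channel-independent distribution of scalings loses nearly as much on some channel. We also show that the same random noise can replace the worst-case noise in uplink-downlink duality, with a high-SNR sum capacity error below 0.4 dB. Finally, a regularized version of the precoder is on average within ½ log(2e) nats per user of the sum capacity at every SNR.**

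## I. Introduction

Consider a transmitter with $n$ antennas that serves $K$ single-antenna users over the real Gaussian broadcast channel

$$Y=HX+Z,\qquad Z\sim\mathcal N(0,I_K), \tag{1}$$

where each amplifier has its own limit:

$$\mathbf E\,X(i)^2\le \rho P_i,\qquad i=1,\dots,n. \tag{2}$$

Until Section IV, $H$ has rank $K$ and $\rho\to\infty$. Logarithms are natural.

Under a sum power constraint, a QR factorization of $H^T$ followed by dirty-paper coding [2] is optimal at high SNR [3] [4]. Under (2), Lan and Yu [1] showed that the sum capacity equals that of a dual multiple-access channel with a worst-case diagonal noise covariance. They proposed approximating this covariance at high SNR by $P^{-1}$, where $P=\mathrm{diag}(P_i)$, and hence factoring $P^{1/2}H^T$. This avoids optimization altogether, and it is asymptotically optimal when $K=n$.

When $K<n$, the worst-case noise depends on $H$ even in the limit. Later work therefore computes the precoder by convex optimization or by iteration [5] [6]. The question addressed here is how much must be lost if the scaling is chosen, as in [1], without looking at the channel.

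Several of our tools come from other fields. The worst-case noise at high SNR is given by the $\ell_1$ weights of Lewis [7]. Cohen and Peng [8] approximate all these weights within a constant factor in $O(\log\log n)$ rounds, and the map $M\mapsto M^+$ below is their update. Heavy-tailed diagonal scalings are used for subspace embeddings in [9] [10], with distortion polynomial in $K$. Closest in technique is the work of Sun and Vondrák [11], who use ½-stable variables for determinant maximization under a partition constraint. The constant on the left of (7) also appears there. Thus neither the update nor the idea of stable weights is new. The contribution here is the exact worst-case loss of a single factorization, including a converse that covers every distribution of scalings.

The results are organized as follows. First, we compare the worst-case dual noise with a random noise, and deduce that a random scaling loses at most a factor $e$ in geometric mean (Theorems 1 and 2). Second, we show that deterministic scalings suffer an unbounded loss, and that no random scaling guarantees a constant below $e$ in all dimensions (Theorems 3 and 4). These converses concern the equal-power precoders defined in Section II. Finally, we extend the guarantee, with a larger constant, to every SNR (Theorem 5).

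## II. Duality with Random Noise

Replace $H$ by $HP^{1/2}$, so that every $P_i=1$. Let $h_i$ be the $i$th column of $H$. Antennas with $h_i=0$ are switched off and omitted from all sums. Define

$$F=\max\{\log\det(HSH^T):\ S\succeq0,\ S_{ii}\le1\}.$$

The sum capacity is $\frac12(K\log\rho+F)+o(1)$. The upper bound follows by letting the receivers cooperate. The lower bound follows by QR precoding on $HS^{1/2}$.

For a positive definite $K\times K$ matrix $M$, put

$$w_i=(h_i^TM^{-1}h_i)^{1/2},\qquad W(M)=\sum_i w_i,\qquad M^+=\sum_i\frac{h_ih_i^T}{w_i},$$

$$G(M)=2\log\det M^+-\log\det M,\qquad D(M)=\log\det M+2K\log\frac{W(M)}K .$$

The *scaled QR precoder* with weights $\xi\in(0,\infty)^n$ and $\Xi=\mathrm{diag}(\xi)$ is the following.

1) Factor $\Xi^{1/2}H^T=QR$, where $Q$ is $n\times K$. Then $R^TR=M:=H\Xi H^T$.
2) Normalize the rows of $Q$. This gives a matrix $V$ with unit rows $v_i^T=h_i^TR^{-1}/w_i$.
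3) Send $X=\sqrt\rho\,VOu$ with unit-power streams $u$ and dirty-paper coding, where the orthogonal matrix $O$ makes $HVO$ lower triangular.

Since $HV=M^+R^{-1}$, the sum rate is $\frac12(K\log\rho+G(M))+o(1)$. Define the loss

$$L(H,\xi)=F-G(H\Xi H^T). \tag{3}$$

The precoder needs $e^{L/K}$ times the power to match the sum capacity.

Step 2 is the best choice of antenna gains. Any other feasible choice multiplies $v_i$ by some $\beta_i\in[-1,1]$. This replaces $M^+$ by a matrix between $-M^+$ and $M^+$, whose determinant is no larger in absolute value. In particular, the precoder of [1] with equal stream powers loses at least $L(H,\mathbf 1)$.

*Lemma 1:* For every $M\succ0$,

$$G(M)\le F\le D(M^+)\le\tfrac12\big(G(M)+D(M)\big). \tag{4}$$

There is a matrix $M_*\succ0$ with $M_*^+=M_*$, and any such matrix satisfies $F=\log\det M_*$.

*Proof:* The first inequality holds because $VV^T$ is feasible, where $V$ is formed from any $R$ with $R^TR=M$.

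Let $S$ be optimal and set $B=SH^T(HSH^T)^{-1/2}$. Then $BB^T\preceq S$, so the rows $b_i^T$ of $B$ have norm at most one. Also $\det(HB)^2=e^F$. The singular values of $M^{-1/2}HB=\sum_iM^{-1/2}h_ib_i^T$ sum to at most $W(M)$. The arithmetic-geometric mean inequality gives $F\le D(M)$ for every $M$, and in particular for $M^+$.

Next, $\sum_i w_i(M^+)^2/w_i(M)=\mathrm{tr}\,I=K$. The Cauchy-Schwarz inequality gives $W(M^+)^2\le KW(M)$, which is the last inequality in (4).

The existence of $M_*$ is due to Lewis [7]. Maximize $\det A$ over the compact set of $A\succeq0$ with $\sum_i(h_i^TAh_i)^{1/2}\le K$. The Lagrange condition for $M_*=A^{-1}$ reads $M_*=\lambda M_*^+$. Multiplying by $A$ and taking traces gives $\lambda=1$. At any fixed point the same trace gives $W=K$, so $G=D=\log\det M_*$. □

Two consequences of (4) will be used repeatedly:

$$0\le F-G(M)\le\tfrac12\big(D(M)-G(M)\big)\le D(M)-F, \tag{5}$$

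$$D(M^+)-F\le\tfrac12\big(D(M)-F\big). \tag{6}$$

The weight $\xi_i$ is the reciprocal of a noise variance in the dual channel. The ideal variances are $w_i(M_*)$. We now replace them by random ones.

*Theorem 1:* Let $\xi_i=1/g_i^2$, where the $g_i$ are independent standard normal variables. For every $H$ of rank $K$,

$$\gamma+\log2\ \le\ \frac{\mathbf E\log\det(H\Xi H^T)-F}{K}\ \le\ 1+\log\frac\pi2, \tag{7}$$

where $\gamma$ is Euler's constant. Moreover,

$$\mathbf E\,W(H\Xi H^T)=K\sqrt{2/\pi}. \tag{8}$$

*Proof:* Put $a=\sqrt{\pi/2}$ and $M=H\Xi H^T$. The starting point is the identity

$$\mathbf E\frac{x}{g^2+x}=a\,\mathbf E\Big(\frac{g^2x}{g^2+x}\Big)^{1/2},\qquad 0<x\le\infty . \tag{9}$$

For $x=\infty$, both sides equal one. For finite $x$, both equal $\sqrt x\int_{\sqrt x}^\infty e^{(x-y^2)/2}dy$. On the right, substitute $y^2=g^2+x$. The left side equals $\frac x2\int_0^\infty e^{-tx/2}(1+t)^{-1/2}dt$, and there we substitute $y^2=x(1+t)$.

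Let $B\succeq0$ be independent of $\xi=1/g^2$, and suppose $A=B+\xi hh^T$ is invertible, with $h\neq0$ fixed. Then $h^TA^{-1}h=1/(\xi+1/x)$, where $x=h^TB^{-1}h$, or $x=\infty$ if $B$ is singular. Hence (9) gives

$$\mathbf E\,[\xi\,h^TA^{-1}h]=a\,\mathbf E\,(h^TA^{-1}h)^{1/2}. \tag{10}$$

Summing over the antennas, we obtain for every $z\ge0$

$$\mathbf E\,\mathrm{tr}\big[M(zI+M)^{-1}\big]=a\,\mathbf E\,W(zI+M). \tag{11}$$

The case $z=0$ is (8).

Multiplying $H$ on the left by an invertible matrix does not change the middle term of (7). We may therefore assume $M_*=I$. Then $F=0$ and $h_i=c_iu_i$, with unit vectors $u_i$ and $c_i>0$ satisfying

$$\sum_ic_iu_iu_i^T=I,\qquad\sum_ic_i=K.$$

For every $A\succ0$, it follows that

$$\mathrm{tr}\,A^{-1/2}\le W(A)\le(K\,\mathrm{tr}\,A^{-1})^{1/2}. \tag{12}$$

The left inequality uses $u^TA^{-1/2}u\le(u^TA^{-1}u)^{1/2}$, and the right one is Cauchy-Schwarz. The logarithms of all eigenvalues below are bounded in absolute value by a constant plus $\sum_i|\log\xi_i|$. This bound is integrable, which justifies the exchanges of limits.

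For the upper bound, let $m(z)=\mathbf E\,\mathrm{tr}(zI+M)^{-1}/K$. By (11), (12) and Jensen's inequality,

$$1-zm(z)\le a\sqrt{m(z)}.$$

So $m(z)\ge m_0(z)$, where $m_0>0$ solves $zm_0+a\sqrt{m_0}=1$. The substitution $z=1/m_0-a/\sqrt{m_0}$ gives

$$\int_0^Tm_0(z)\,dz=-\log\big(a^2m_0(T)\big)-1+a\sqrt{m_0(T)}.$$

Since $Tm_0(T)\to1$,

$$\frac{\mathbf E\log\det M}K=\int_0^\infty\Big(\frac1{1+z}-m(z)\Big)dz\le\int_0^\infty\Big(\frac1{1+z}-m_0(z)\Big)dz=1+\log a^2 .$$

For the lower bound, take one more independent weight $\xi_0$ and let $M_t=t^2M+(1-t)^2\xi_0I$. Applying (10) to each $\xi_i$, $i\ge1$, gives

$$\mathbf E\,\mathrm{tr}(tMM_t^{-1})=a\,\mathbf E\,W(M_t).$$

Now condition on $M$ and apply the scalar case of (10) to $\xi_0$, once for each eigenvalue of $M$. This gives

$$\mathbf E\,\mathrm{tr}\big((1-t)\xi_0M_t^{-1}\big)=a\,\mathbf E\,\mathrm{tr}\,M_t^{-1/2}.$$

The derivative of $\log\det M_t$ is bounded by $2K/t+2K/(1-t)$ in absolute value, so for $0<t<1$,

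$$\frac d{dt}\mathbf E\log\det M_t=2a\,\mathbf E\big[W(M_t)-\mathrm{tr}\,M_t^{-1/2}\big]\ge0$$

by (12). Therefore $\mathbf E\log\det M\ge K\,\mathbf E\log\xi_0=K(\gamma+\log2)$. □

The two constants in (7) are $1.270\ldots$ and $1.451\ldots$, and both are within $0.091$ of $\log3.9$. In the original units, consider the dual uplink with power $\rho$ per user and noise variances $3.9\,g_i^2/P_i$ known at the receiver. Its ergodic sum capacity matches the broadcast sum capacity within 0.4 dB at high SNR, with no minimization over the noise.

*Theorem 2:* With the weights of Theorem 1, $\mathbf E\,L(H,\xi)\le K$ for every $n$, every $K$ and every $H$ of rank $K$.

*Proof:* By (5), Jensen's inequality, (7) and (8),

$$\mathbf EL\le\mathbf E\log\det M-F+2K\log\frac{\mathbf EW}K\le K\Big(1+\log\frac\pi2\Big)+K\log\frac2\pi=K.\qquad\square$$

## III. Limits of Channel-Independent Scaling

We build channels by two operations.

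- *Direct sums.* If $H$ is block diagonal, the losses of its blocks add. Indeed, $G$ is additive, and a direct sum of fixed points is a fixed point.
- *Splitting.* A column $h$ may be replaced by $m$ columns $h/m$, with weights $\xi_1,\dots,\xi_m$. This does not change the map $M\mapsto M^+$. The loss is that of the unsplit channel with weight $(\xi_1+\dots+\xi_m)/m^2$ on $h$.

The first example shows that giving too much weight to weak antennas is costly.

*Lemma 2:* Let $b\ge2$ and $0<\theta\le1$. Let the $b-1$ columns of $U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^b$, and put $H_\theta=[\,I_b,\ \theta^{1/4}U\,]$. Suppose each of the first $b$ weights is at most $\theta$ times each of the remaining weights. Then

$$L(H_\theta,\xi)\ge\frac{b-1}2\log\frac1\theta-2b\log(2b).$$

*Proof:* Write $\alpha=\theta^{1/4}$. A common factor in the weights does not change $L$. So assume the first $b$ weights are at most $\theta$ and the others are at least one. Then $\mathbf 1^TM\mathbf 1\le b\theta$ and $M\succeq\alpha^2UU^T$.

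Let $i\le b$. Since $h_i^T\mathbf 1=1$, Cauchy-Schwarz gives $1/w_i\le\sqrt{b\theta}$. The vector $p_i=h_i-\mathbf 1/b$ satisfies $\alpha^2p_ip_i^T\preceq M$, so $\|R^{-T}p_i\|\le1/\alpha$. Hence $|v_i^Tx|\le\alpha\sqrt b$ for every unit vector $x\perp R^{-T}\mathbf 1$.

For such $x$ we get $\|H_\theta Vx\|\le b\alpha+\alpha\sqrt b\le2b\alpha$. Also $\|H_\theta V\|\le2b$. Thus $|\det H_\theta V|\le(2b)^b\alpha^{b-1}$. Finally, independent inputs on the first $b$ antennas show that $F\ge0$. □

*Theorem 3:* For every $H$ of rank $K$, $L(H,\mathbf 1)\le\frac K2\log\frac nK$. Conversely, let $m=\lfloor n/K\rfloor-1\ge1$ and $2\le b\le K$. For every fixed $\xi$, there is an $H$ of rank $K$ with

$$L(H,\xi)\ge\Big\lfloor\frac Kb\Big\rfloor\Big(\frac{b-1}2\log m-2b\log(2b)\Big).$$

Hence the best deterministic scaling has worst-case power loss $(n/K)^{1/2+o(1)}$ as $K\to\infty$ and $n/K\to\infty$.

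*Proof:* For $M=HH^T$ we have $w_i\le1$ and $\sum_iw_i^2=K$. Thus $M^+\succeq M$ and $W\le\sqrt{nK}$. By (5),

$$L\le K\log(W/K)+\log\det M-\log\det M^+\le\tfrac K2\log\tfrac nK .$$

For the converse, take $\lfloor K/b\rfloor$ blocks $H_{1/m}$, and split each of the first $b$ columns of each block into $m$ parts. Give every remaining user a private antenna. This uses at most $K(m+1)\le n$ antennas, and the other columns are zero. Place the last $b-1$ columns of each block on the antennas with the largest weights. Lemma 2 then applies to every block. The final statement follows by letting $b$ grow slowly. □

We now come to the main result.

*Theorem 4:* For every $\epsilon>0$, there are $K_0$ and $c$ with the following property. Let $K\ge K_0$ and $n\ge cK^3$. For every probability distribution of $\xi$ on $(0,\infty)^n$, there is an $H$ of rank $K$ with

$$\mathbf E\,L(H,\xi)>(1-\epsilon)K .$$

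No independence or moment assumption is made on $\xi$. The idea is that Lemma 2 forces the total weight of $m$ random antennas to grow almost like $m^2$. The weights must then be widely spread, and this spread causes a loss on a Gaussian channel. We first quantify the second effect.

For weights $\xi_1,\dots,\xi_N$, let $s_l$ be their $l$th elementary symmetric polynomial, and put

$$r_l=\frac{s_l}{s_{l-1}},\qquad\Phi(r)=\sum_{i=1}^N\frac{\xi_i}{\xi_i+r}.$$

Newton's inequalities [12] imply that $r_l$ is nonincreasing in $l$. Let a superscript $(i)$ denote deletion of $\xi_i$. The recursion $s_l=s_l^{(i)}+\xi_is_{l-1}^{(i)}$ shows that $r_l$ lies between $r_l^{(i)}$ and $r^{(i)}_{l-1}$, with $r_0^{(i)}=\infty$. So $r_{l+1}\le r_l^{(i)}\le r_l$. The identity $ls_l=\sum_i\xi_is^{(i)}_{l-1}$ can be written as $l=\sum_i\xi_i/(\xi_i+r_l^{(i)})$. Therefore

$$l-1\le\Phi(r_l)\le l,\qquad1\le l<N. \tag{13}$$

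*Lemma 3:* Fix $\Gamma>0$. Let $j=\lfloor\sqrt K\rfloor$, $k=K-j$ and $N\ge K^3$. Let $H$ be a $K\times N$ matrix with independent standard normal entries. As $K\to\infty$, uniformly in $N$ and in the fixed weights $\xi$,

$$\mathbf E\,L(H,\xi)\ge\sum_{l=1}^k\min\Big\{\log\frac{r_l}{r_k},\Gamma\Big\}-K-o(K). \tag{14}$$

*Proof:* Scale the weights so that $r_k=1$, and fix $0<\delta<1/2$. "With high probability" means with probability $1-o(1)$, uniformly in $N$ and $\xi$.

*Step 1: determinants.* Let $A=\tilde H\Xi\tilde H^T$, where $\tilde H$ consists of $d\le K$ rows of $H$. Let $s_l(A)$ be the sum of the $l\times l$ principal minors of $A$. Define $\eta$ by

$$s_l(A)=\binom dl\,l!\,s_l\,e^{\eta}. \tag{15}$$

By the Cauchy-Binet formula, $e^\eta$ is a convex combination of variables distributed as $\prod_{i\le l}(\chi_i^2/i)$, with independent factors. Thus $\mathbf Ee^\eta=1$. Since $\mathbf E\log(\chi^2_i/i)\ge-2/i$, concavity of the logarithm gives $\mathbf E\eta\ge-2-2\log K$. From $|\eta|\le2e^\eta-\eta$ we get $\mathbf E|\eta|\le4+2\log K$. So $|\eta|\le K^{1/4}$ with high probability. The same argument applies after one antenna is deleted.

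*Step 2: row norms.* Call antenna $i$ *good* if $w_i^{-2}\le1+3\delta$. Since $\Phi(1)\le k$, at most $2K/\delta=o(N)$ antennas have $\xi_i>\delta$. For any other antenna, put

$$A=M-\xi_ih_ih_i^T,\qquad x=h_i^TA^{-1}h_i .$$

Then $w_i^{-2}=\xi_i+1/x$, so the antenna is good if $x\ge1-\delta$.

We have $r_l^{(i)}\le1$ for $l>k$. Hence (15) gives, with high probability,

$$s_j(A^{-1})=\frac{s_k(A)}{s_K(A)}\ge\frac{e^{-2K^{1/4}}}{j!}.$$

The vector $h_i$ is independent of $A$, and $\det(I+jA^{-1})\ge j^js_j(A^{-1})$. On the event above, Markov's inequality for $e^{-jx/2}$ gives

$$\Pr(x<1-\delta\mid A)\le\Big(\frac{e^{j(1-\delta)}}{\det(I+jA^{-1})}\Big)^{1/2}\le\Big(\frac{j!\,e^{j(1-\delta)+2K^{1/4}}}{j^j}\Big)^{1/2}=o(1),$$

by Stirling's formula. The expected fraction of antennas that are not good is therefore $o(1)$. With high probability, all but $o(N)$ antennas are good.

*Step 3: reduction to $V^TV$.* The matrices $HH^T$ and $\sum_ih_ih_i^T/\|h_i\|$ have means $NI$ and $(1+o(1))NK^{-1/2}I$. Their mean square deviations in Frobenius norm are at most $3NK^2$ and $NK$. As $N\ge K^3$, both have relative error $o(1)$ in operator norm with high probability. Now use $F\ge G(I)$ and $\det(HV)^2\le\det(HH^T)\det(V^TV)$. These give

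$$L\ge-\log\det\Big(\frac KNV^TV\Big)-o(K). \tag{16}$$

Let $V_1$ consist of the first $k$ columns of $V$. The matrix in (16) has trace $K$, so its trailing $j\times j$ block has determinant at most $K^j=e^{o(K)}$. By Fischer's inequality, (16) also holds with $V_1$ in place of $V$.

Let $R_1$ and $M_1=R_1^TR_1$ be the leading $k\times k$ blocks of $R$ and $M$. Since $R$ is triangular, row $i$ of $V_1$ is $\hat h_i^TR_1^{-1}/w_i$, where $\hat h_i$ consists of the first $k$ entries of $h_i$. Separating the good antennas from the others gives

$$\frac KNV_1^TV_1\preceq(1+4\delta)K\,R_1^{-T}R_1^{-1}+B,\qquad B\succeq0,\quad\mathrm{tr}\,B=o(K).$$

Put $\zeta=\delta e^{-\Gamma}$. For $A\succeq0$, concavity gives $\log\det(A+B)\le\log\det(A+\zeta I)+\mathrm{tr}B/\zeta$. Also, $R_1^{-T}R_1^{-1}$ has the same eigenvalues as $M_1^{-1}$. Hence

$$L\ge-\log\frac{\det(KI+\zeta M_1)}{\det M_1}-4\delta K-o(K). \tag{17}$$

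*Step 4: evaluation.* The numerator in (17) equals $\sum_lK^{k-l}\zeta^ls_l(M_1)$. Bound it by Markov's inequality, and bound the denominator by (15). Note that $K^{k-l}l!/k!\le K^k/k!\le e^K$. With high probability, the ratio is thus at most

$$e^{K+o(K)}\sum_{l=0}^k\binom kl\zeta^l\prod_{i=l+1}^k\frac1{r_i}\ \le\ e^{K+o(K)}(1+\delta)^k\prod_{i=1}^k\max\Big\{\frac1{r_i},e^{-\Gamma}\Big\}.$$

So, with high probability, $L$ is at least the right side of (14) minus $5\delta K$. Since $L\ge0$ always, and the sum in (14) is at most $\Gamma K$, the same bound holds in expectation. As $\delta$ was arbitrary, (14) follows. □

*Proof of Theorem 4:* We use Yao's averaging principle. It suffices to construct a random channel whose expected loss exceeds $(1-\epsilon)K$ for every fixed $\xi$. Averaging over $\xi$ then yields the required $H$.

Fix a small $\delta>0$ and put $\tau=\log(1/\delta)$. Fix $\Lambda\ge\tau/\delta$, sufficiently large in terms of $\delta$. Set

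$$x_0=2\log K,\qquad x_1=x_0+\tau,\qquad x_2=x_1+\Lambda,\qquad c=e^{\Lambda+\tau}.$$

Then $n\ge Ke^{x_2}$. The channel is of type A with probability $1-\delta$, and of type B otherwise.

- *Type A.* Choose $x$ uniformly in $[x_0,x_2]$. Give independent standard normal columns to a uniformly random set of $N=\lfloor Ke^x\rfloor$ antennas.
- *Type B.* Take $\lfloor K/2\rfloor$ blocks $H_\theta$ with $b=2$ and $\theta=10^5e^{-\delta\Lambda}$. In each block, split the third column into $m_1=\lceil12e^{x_1}\rceil$ parts, and each of the other two into $m_2=\lfloor e^{x_2}/20\rfloor$ parts. If $K$ is odd, give the last user a private antenna. Assign all these columns to distinct antennas uniformly at random.

Unused columns are zero. For large $\Lambda$, we have $\theta\le1$ and $m_1+2m_2\le e^{x_2}$, so there are enough antennas.

Now fix $\xi$. Define an increasing function $\sigma$ on $(0,\infty)$ by

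$$\frac1n\sum_{i=1}^n\frac{\xi_i}{\xi_i+e^{\sigma(y)}}=e^{-y}.$$

Form $\Phi$ from a uniformly random set of $m$ antennas. Its terms lie in $[0,1]$ and are sampled without replacement, so

$$\mathbf E\,\Phi(e^{\sigma(y)})=me^{-y},\qquad\mathrm{Var}\,\Phi(e^{\sigma(y)})\le me^{-y}. \tag{18}$$

Let $\Delta=\sigma(x_2)-\sigma(x_1)$. There are two cases.

*Case 1: $\Delta<(2-\delta)\Lambda$.* Consider one block of a type B channel. A group of antennas with total weight $\omega$ satisfies

$$\frac{\omega}{\omega+r}\le\Phi(r)\le\frac\omega r .$$

By (18) and Chebyshev's inequality, the group of size $m_1$ has $\Phi(e^{\sigma(x_1)})\ge1$ with probability at least $0.9$. Its total weight is then at least $e^{\sigma(x_1)}$. By Markov's inequality, each group of size $m_2$ has $\Phi(e^{\sigma(x_2)})\le1/2$ with probability at least $0.9$. Its total weight is then at most $e^{\sigma(x_2)}$.

With probability at least $0.7$, the ratios of unsplit weights required in Lemma 2 are therefore at most

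$$e^\Delta(m_1/m_2)^2\le(13\cdot21)^2e^{\Delta-2\Lambda}\le\theta .$$

The expected loss on a type B channel is thus at least

$$0.7\,\lfloor K/2\rfloor\Big(\frac12\log\frac1\theta-4\log4\Big),$$

which exceeds $K/\delta$ when $\Lambda$ is large enough. The overall expected loss is at least $K$.

*Case 2: $\Delta\ge(2-\delta)\Lambda$.* Consider a type A channel with $x$ given. Form $r_l$ and $\Phi$ from the $N$ selected weights, and let $k$ be as in Lemma 3. For $\delta K\le l\le e^{-2\delta}K$, put

$$t_l=\log(K/l)-2\delta\in[0,\tau-2\delta].$$

By (18), $\Phi(e^{\sigma(x+\delta)})$ has mean at most $Ke^{-\delta}$, and $\Phi(e^{\sigma(x+\delta+t_l)})$ has mean at least $(1-1/K)le^\delta$. Both variances are at most $K$. So with probability $1-o(1)$, uniformly in $l$, $x$ and $\xi$, the first is at most $k-1$ and the second is at least $l$. On this event, (13) gives

$$\log\frac{r_l}{r_k}\ge\sigma(x+\delta+t_l)-\sigma(x+\delta).$$

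Apply Lemma 3 with $\Gamma=2\Lambda$. Every term of its sum is nonnegative, so we may keep only the above range of $l$:

$$\mathbf E[L\mid x]\ge\sum_l\min\{\sigma(x+\delta+t_l)-\sigma(x+\delta),\,2\Lambda\}-K-o(K). \tag{19}$$

Let $\tilde\sigma$ be $\sigma$ clipped to the interval $[\sigma(x_1),\,\sigma(x_1)+(2-\delta)\Lambda]$. Each minimum in (19) is at least the corresponding increment of $\tilde\sigma$. The function $\tilde\sigma$ equals its lower limit on $(0,x_1]$ and its upper limit on $[x_2,\infty)$. Since $x_0+\delta+t_l\le x_1$, the integral telescopes:

$$\int_{x_0}^{x_2}\big[\tilde\sigma(x+\delta+t_l)-\tilde\sigma(x+\delta)\big]dx=t_l\,(2-\delta)\Lambda .$$

Also $x_2-x_0\le(1+\delta)\Lambda$, and as $K\to\infty$,

$$\frac1K\sum_lt_l\to\beta(\delta):=\int_\delta^{e^{-2\delta}}\Big(\log\frac1y-2\delta\Big)dy .$$

The overall expected loss, divided by $K$, is therefore at least

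$$(1-\delta)\Big(\frac{2-\delta}{1+\delta}\,\beta(\delta)-1\Big)-o(1).$$

Since $\beta(\delta)\to1$ as $\delta\to0$, this exceeds $1-\epsilon$ for small $\delta$ and large $K$. □

The zero and repeated columns in this proof are inessential. The loss is continuous in $H$ on matrices of rank $K$. By Fatou's lemma, the conclusion of Theorem 4 holds on an open set of channels.

Theorem 4 also shows that the right-hand constant in (7) cannot be lowered uniformly in $K$ and $n$, since a smaller one would improve Theorem 2. The left-hand constant is attained whenever $K=n$.

## IV. Extensions

We now drop the assumptions of high SNR and rank $K$. Absorb the powers $\rho P_i$ into $H$, and let $C$ be the sum capacity.

Apply Steps 1 and 2 to $H'=[H,\ I_K]$, with the weights of Theorem 1. Let $V$ be the first $n$ rows of the result, and $V_0$ the last $K$ rows. Choose an orthogonal $O$ so that $T=(HV+V_0)O$ is lower triangular, and send $X=VOu$. For each user, cancel the earlier streams by dirty-paper coding and treat the later ones as noise.

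*Theorem 5:* For every $H$ and all power limits, this precoder satisfies (2) for every draw of the weights. Its expected sum rate is at least $C-\frac K2\log(2e)$.

*Proof:* The rows of $V$ have norm at most one, which gives (2). Put $A=HVO$ and $B=V_0O$. For $i>l$ we have $A_{li}=-B_{li}$, so user $l$ sees interference power $J_l=\sum_{i>l}B_{li}^2$. The rows of $B$ are unit vectors. By Cauchy-Schwarz,

$$T_{ll}^2=(A_{ll}+B_{ll})^2\le\Big(\frac{A_{ll}^2}{1+J_l}+1\Big)(1+J_l+B_{ll}^2)\le2(1+\mathrm{SINR}_l).$$

The sum rate is thus at least $\frac12(\log(\det T)^2-K\log2)$. Theorem 2 gives $\mathbf E\log(\det T)^2\ge F(H')-K$. Receiver cooperation gives

$$2C\le\max_S\log\det(I+HSH^T)\le F(H'),$$

because $\mathrm{diag}(S,I_K)$ is feasible for $H'$. □

The high-SNR loss can be reduced by letting later scalings depend on the channel. Repeating Step 1 with weights $1/w_i$ replaces $M$ by $M^+$. By (5), (6) and the proof of Theorem 2, the expected loss after $t$ factorizations from the random start is at most $2^{1-t}K$. Thus the number of factorizations needed for a given expected loss per user depends on neither $n$ nor $K$. This guarantee concerns the rate only, whereas that of [8] controls every individual weight.

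The results also hold for complex channels, with all rates doubled. The proofs of Lemma 1, of Theorems 1, 2 and 5, and of the upper bound in Theorem 3 carry over with conjugate transposes. A real channel has the same fixed point $M_*$, and hence the same loss, over the complex field. So the lower bounds carry over as well.

## V. Conclusion

This paper determines the worst-case high-SNR loss of equal-power QR precoding with one channel-independent scaling under per-antenna constraints. Among deterministic scalings, that of Lan and Yu, followed by row normalization, has the best possible exponent for large $K$, but its loss grows with $n/K$. Independent chi-square dual noise variances limit the average loss to 4.34 dB on every channel of full row rank, and no distribution guarantees a smaller constant in all dimensions. The optimal constant for a fixed number of users, and the benefit of unequal stream powers, remain open.

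## References

[1] T. Lan and W. Yu, "Input optimization for multi-antenna broadcast channels with per-antenna power constraints," *IEEE Globecom*, 2004.

[2] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, pp. 439–441, 1983.

[3] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, pp. 1691–1706, 2003.

[4] G. Ginis and J. Cioffi, "Vectored transmission for digital subscriber line systems," *IEEE J. Sel. Areas Commun.*, vol. 20, pp. 1085–1104, 2002.

[5] L.-N. Tran, M. Juntti, M. Bengtsson and B. Ottersten, "Beamformer designs for MISO broadcast channels with zero-forcing dirty paper coding," *IEEE Trans. Wireless Commun.*, vol. 12, pp. 1173–1185, 2013.

[6] T. M. Pham, R. Farrell and L.-N. Tran, "On estimating maximum sum rate of MIMO systems with successive zero-forcing dirty paper coding and per-antenna power constraint," arXiv:1905.08037, 2019.

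[7] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, pp. 207–212, 1978.

[8] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *ACM STOC*, 2015; arXiv:1412.0588.

[9] X. Meng and M. W. Mahoney, "Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression," *ACM STOC*, 2013.

[10] D. P. Woodruff and Q. Zhang, "Subspace embeddings and $\ell_p$-regression using exponential random variables," *COLT*, 2013; arXiv:1305.5580.

[11] Y. Sun and J. Vondrák, "Determinant maximization subject to a partition matroid constraint via stable distributions," arXiv:2609.17407, 2026.

[12] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952, Section 2.22.
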